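\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\het}{\widehat{\bm{\eta}}}

\begin{document}

\title{Semiparametric inference for paired comparisons with covariates on arbitrary comparison graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
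\maketitle

\begin{abstract}
Song, Qu, Yan and Chen (2026) studied paired comparisons with covariates and an unspecified noise distribution. They proved consistency and asymptotic normality of a kernel-based estimator when all pairs are compared and the covariate density is smooth. We remove both restrictions, and we allow each comparison to have its own noise distribution. Our estimator replaces the kernel step by weights that balance half-spaces. On every connected comparison graph it satisfies a Berry--Esseen bound. In particular, an estimated merit difference is asymptotically normal whenever the effective resistance between the two items tends to zero, a condition without which no estimator is consistent. For contrasts whose electrical flow is localized, an adjusted estimator attains the exact asymptotic minimax constant. Its variance never exceeds that of the kernel-based estimator and can be smaller by an arbitrary factor. We also give a necessary and sufficient condition on the graph for uniform consistency.
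\end{abstract}

\section{Introduction}

In a paired-comparison study, items are judged two at a time and the results are combined into a ranking. Sports leagues, consumer tests and crowd-sourced evaluations produce such data, often together with covariates such as the venue of a game. In large studies most pairs never meet. The design is then described by a comparison graph, with items as vertices and comparisons as edges. What can be learned about the merits depends on the shape of this graph.

The Bradley--Terry and Thurstone models prescribe the distribution of the noise in a comparison. Song et al.\ (2026) leave it unspecified. In their model, item $i$ defeats item $j$ when
\[
\theta_i-\theta_j+X+\bZ^\top\bet>\varepsilon ,
\]
where $\theta_i$ is the merit of item $i$, $X$ is a continuous covariate called the special regressor, and $\bZ\in\R^p$ collects the other covariates. They divide the centered outcomes by a kernel estimate of the density of $X$ given $\bZ$, and then apply least squares. Their theorems require every pair to be compared. Their bandwidth conditions for asymptotic normality can be met only if the covariate density has more than $p+1$ derivatives. They ask whether the conditions can be relaxed and whether the theory extends to sparse graphs.

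The main obstacle on a general graph is that biases add up along paths. Suppose that there are $m$ comparisons and that $R_{ij}$ is the effective resistance between items $i$ and $j$. The least squares estimator of $\theta_i-\theta_j$ has standard deviation of order $R_{ij}^{1/2}$, whereas a bias $\delta$ in each transformed outcome can shift it by $\delta(mR_{ij})^{1/2}$. To cover every graph, we make each outcome unbiased up to $o(m^{-1/2})$. We do so without smoothness, using bounded weights that integrate half-spaces with a smaller error than the true inverse density does. The weights treat the sample symmetrically, so we can analyze the estimator as a random permutation statistic.

This leads to three results, stated here for a fixed covariate distribution.
\begin{itemize}
\item[(i)] On every connected graph, the normal approximation to $\widehat\theta_i-\widehat\theta_j$ has error $O(R_{ij}^{1/2}+m^{-1/(4p+7)})$. No estimator of $\theta_i-\theta_j$ is consistent over the model unless $R_{ij}\to0$.
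\item[(ii)] For localized contrasts, which include those considered by Song et al., an adjusted estimator is asymptotically minimax with the exact constant. Its asymptotic variance is never larger than theirs.
\item[(iii)] The merits can be estimated uniformly consistently if and only if the cover time of the graph is $o(m)$.
\end{itemize}
The optimality statements refer to the model in which the noise distribution may vary between comparisons. The one in (i) also holds with a single known noise distribution.

\subsection{Literature review}

For the Bradley--Terry model, Simons and Yao (1999) proved consistency and asymptotic normality of the maximum likelihood estimator on the complete graph. Hendrickx et al.\ (2019) and Chen (2023) related estimation errors on general graphs to effective resistances. Two recent results use the spectral gap $\lambda_2$ of the graph Laplacian on $n$ items. For bounded merits, Han et al.\ (2026) proved uniform consistency when $\lambda_2\gg(\log n)^2$, and asymptotic normality when $\lambda_2^2R_{ij}\gg(\log n)^4$. Yang and Ma (2026) obtained the uniform rate $(\log n)^{3/2}\lambda_2^{-1/2}$. Our conditions on the graph are weaker. The models are not nested, however: those papers assume a known link, while we assume a special regressor. Singh et al.\ (2025) studied least squares when the comparisons are cardinal.

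The special regressor method is due to Lewbel (1998, 2000). Lewbel and Schennach (2007) replaced its density estimate by spacings, and Magnac and Maurin (2007) studied its efficiency for identically distributed observations. Candelaria (2020) and Qu et al.\ (2026) applied it to network formation.

Several of our tools come from other fields. Weights that minimize a worst-case imbalance are used in causal inference (Zubizarreta, 2015; Kallus, 2020; Hirshberg and Wager, 2021), where their bias is known to be negligible under Donsker-type conditions. Stratification as a way to reduce half-space discrepancy is classical (Matou\v{s}ek, 1999). Our adjusted estimator combines regression adjustment (Lin, 2013) with Le Cam's discretization of a preliminary estimator. Its variance contains the information bound for a mean under current status censoring (Huang and Wellner, 1995).

Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 works out examples, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows it.

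{\bf Notations:} Let $[m]=\{1,\ldots,m\}$. The standard basis of $\R^n$ is $\bm e_1,\ldots,\bm e_n$, and $\bm e_0=\bm0$. For $\bw\in\R^m$, write $|\bw|_m^2=m^{-1}\sum_kw_k^2$. The indicator function is $\I(\cdot)$ and the standard normal distribution function is $\Phi$. Constants $C$ depend only on $p$, which is fixed. A star marks true parameters.

\section{Model, Identifiability and Estimation}

\subsection{Semiparametric model on a comparison graph}

There are $n+1$ items $0,1,\ldots,n$ and $m\ge2$ comparisons. The $k$th comparison is between $i_k$ and $j_k$, and a pair may be compared any number of times. The graph is nonrandom and connected. A random graph that is independent of the covariates and noises is covered by conditioning. We observe $\bW_k=(X_k,\bZ_k)$ and
\begin{equation}\label{model}
a_k=\I(d_k+X_k+\bZ_k^\top\bet^*>\varepsilon_k),\qquad d_k=\theta^*_{i_k}-\theta^*_{j_k},\qquad k\in[m].
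\end{equation}
As in Song et al., the coefficient of $X_k$ is one, $\theta_0^*=0$, and $\bth^*=(\theta_1^*,\ldots,\theta_n^*)^\top$.

Let $\bm U\in\R^{m\times n}$ have rows $(\bm e_{i_k}-\bm e_{j_k})^\top$, and let $\bm V=\bm U^\top\bm U$. For a nonzero $\bc\in\R^n$, define
\[
\bphi=\bm U\bm V^{-1}\bc,\qquad R(\bc)=\|\bphi\|_2^2=\bc^\top\bm V^{-1}\bc,\qquad \ell(\bc)=\|\bphi\|_\infty/\|\bphi\|_2 .
\]
Then $\bc^\top\bth^*=\sum_k\phi_kd_k$. When $\bc=\bm e_i-\bm e_j$, the vector $\bphi$ is the unit electrical flow from $i$ to $j$, and $R(\bc)$ is the effective resistance $R_{ij}$. We have
\begin{equation}\label{ell}
\ell(\bm e_i-\bm e_j)\le R_{ij}^{1/2},\qquad m^{-1/2}\le\ell(\bc)\le\max_kR_{i_kj_k}^{1/2}.
\end{equation}
The first bound holds because, by the maximum principle, no potential difference exceeds the one between $i$ and $j$. The last is the Cauchy--Schwarz inequality.

\subsection{Identifiability and Estimation}

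\begin{condition}\label{c1}
The $\bW_k$ are independent and identically distributed. The law of $\bZ_k$ is symmetric about zero, with nonsingular covariance $\bm\Sigma$, and $\bZ_k^\top\bm\Sigma^{-1}\bZ_k\le\kappa^2$ for some $\kappa\ge1$.
\end{condition}

\begin{condition}\label{c2}
Given $\bZ_k$, the variable $X_k$ has a density satisfying $f(x|\bZ_k)\ge\varpi>0$ for $|x|<B$. Moreover, $|\varepsilon_k-d_k-\bZ_k^\top\bet^*|\le B$ almost surely for each $k$.
\end{condition}

\begin{condition}\label{c3}
The noises are independent of one another and of the covariates, and $\E\varepsilon_k=0$.
\end{condition}

Condition \ref{c1} spells out the random design of Song et al., whose kernel estimator pools all comparisons as a sample from one density. Symmetry then follows because covariates change sign when the two items are interchanged. Conditions \ref{c2} and \ref{c3} correspond to their support, positivity and independence assumptions. We do not assume that $f$ is continuous, or that the noises are symmetric, continuous or identically distributed. Only the merit differences of compared pairs are restricted.

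Put $b=B-\operatorname{ess\,sup}|\bZ_k^\top\bet^*|$. The conditions give
\begin{equation}\label{range}
B\le1/(2\varpi),\qquad|\varepsilon_k-d_k|\le b,\qquad|d_k|\le b .
\end{equation}
Define
\[
w_k^*=\frac{\I(|X_k|\le B)}{f(X_k|\bZ_k)},\qquad Y_k=w_k^*\{a_k-\I(X_k>0)\},\qquad \xi_k=Y_k-d_k-\bZ_k^\top\bet^* .
\]
Since $\int_{-B}^B\{\I(x>u)-\I(x>0)\}dx=-u$ for $|u|\le B$, we obtain Lewbel's identity $\E(\xi_k|\bZ_k)=0$. It identifies $\bet^*$ and every $d_k$, and hence $\bth^*$.

The identity uses $w_k^*$ only to integrate indicators of half-spaces. We therefore choose weights for that purpose. Let $\mathcal A$ be the set of vectors $(t+\bZ_k^\top\bm\beta)_{k\in[m]}$, with $t\in\R$ and $\bm\beta\in\R^p$, whose $\ell_\infty$-norm is at most one. The imbalance of $\bw\in\R^m$ is
\begin{equation}\label{Delta}
\Delta(\bw)=\sup_{\bm u,\bm v\in\mathcal A}\left|\frac1m\sum_{k=1}^mv_k\left\{w_k\I(X_k>3Bu_k)-\int_{-B}^B\I(x>3Bu_k)\,dx\right\}\right| .
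\end{equation}
Set $\alpha=1/(4p+7)$. Let $\widehat\bw$ minimize
\begin{equation}\label{crit}
\mathcal L(\bw)=\|\bw\|_\infty^2+|\bw|_m^2+m^{1+2\alpha}\Delta(\bw)^2
\end{equation}
over nonnegative vectors with $w_k=0$ whenever $|X_k|>B$. The criterion is strictly convex, so the minimizer is unique. Put
\[
\widehat Y_k=\widehat w_k\{a_k-\I(X_k>0)\}.
\]
Let $\bZ$ now denote the $m\times p$ matrix with rows $\bZ_k^\top$, and let $\widetilde\bZ$ be this matrix with its columns centered. Our estimators are
\begin{equation}\label{est}
\het\in\mathop{\arg\min}_{\|\bZ\bet\|_\infty\le2B}\|\widehat{\bm Y}-\widetilde\bZ\bet\|_2,\qquad
\hth=\bm V^{-1}\bm U^\top(\widehat{\bm Y}-\bZ\het).
\end{equation}

No bandwidth has to be selected. The hyperplanes $3Bu_k\in\{X_k,-B,B\}$ cut $\mathcal A$ into polynomially many faces. On each face, the sum in \eqref{Delta} is affine in $\bm u$ and linear in $\bm v$. Thus \eqref{crit} is a convex quadratic program of size polynomial in $m$.

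We treat $B$ as known. If $\pm B$ are the unknown endpoints of the support of $X_k$, one can use $\max_k|X_k|$ instead. For a fixed covariate law, this symmetric function of the sample equals $B-O_p(1/m)$. It changes the integrals in \eqref{Delta} by $O_p(1/m)$ and leaves the limit theorems unchanged.

\section{Theoretical Results}

We begin with consistency. Let $\bm g\sim N(\bm0,\bm V^{-1})$ be the Gaussian free field of the graph, and let $\Gamma=\E\|\bm g\|_\infty$. Ding et al.\ (2012) proved that $m\Gamma^2$ is within universal constant factors of the cover time, that is, the expected time for a random walk from the worst starting point to visit every item. A union bound gives
\begin{equation}\label{Gamma}
\Gamma\le C\sqrt{\max_{i,j}R_{ij}\,\log(n+1)},\qquad\text{where }R_{ij}\le2/\lambda_2 .
\end{equation}

\begin{theorem}\label{T1}
Under Conditions \ref{c1}--\ref{c3}, for every connected graph and every $\bc$,
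\[
\E\|\hth-\bth^*\|_\infty\le\frac{C\kappa}{\varpi}\Gamma,\qquad
\E\{\bc^\top(\hth-\bth^*)\}^2\le\frac{C\kappa^2}{\varpi^2}R(\bc),\qquad
\E|\bZ(\het-\bet^*)|_m^2\le\frac{C\kappa^2}{\varpi^2m}.
\]
\end{theorem}

On the complete graph, the first bound is $O\{\kappa\varpi^{-1}(\log n/n)^{1/2}\}$. Unlike the condition in Theorem 1 of Song et al., it has no smoothing terms, and $\kappa/\varpi$ appears to the first power.

Normal approximations require the noise to be nondegenerate.

\begin{condition}\label{c4}
For some $\sigma>0$, $\E|\varepsilon_k|\ge\sigma$ for all $k$.
\end{condition}

We say that the \emph{covariate model is fixed} if the law of $\bW_k$ and the quantities $\bet^*,B,\kappa,\varpi,\sigma$ do not depend on $m$. The graph, the merits, the noise distributions and $\bc$ may still change arbitrarily. Write $\mu(\cdot)=m^{-1}\sum_k\E(Y_k|\bW_k=\cdot\,)$ and
\[
\bm\Omega=\frac1m\sum_{k=1}^m\E\big[\bZ_k\bZ_k^\top\{Y_k-\mu(\bW_k)\}^2\big].
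\]

\begin{theorem}\label{T2}
Suppose that Conditions \ref{c1}--\ref{c4} hold and the covariate model is fixed. Along any sequence of connected graphs with $m\to\infty$,
\[
\sqrt m\,\bm\Omega^{-1/2}\bm\Sigma(\het-\bet^*)\to N(\bm0,\bm I_p)\quad\text{in distribution}.
\]
\end{theorem}

If $\E(Y_k|\bW_k=\cdot\,)$ does not depend on $k$, the covariance agrees asymptotically with Theorem 2 of Song et al. Otherwise it also reflects the variation of this function over $k$, and it is larger than the covariance stated there. The gain in Theorem \ref{T2} lies in its hypotheses.

We next turn to the merits. Call a sequence of contrasts \emph{localized} if
\[
\|\bphi\|_1=o(\sqrt m\,\|\bphi\|_2).
\]
This holds whenever $o(m)$ comparisons carry a fraction $1-o(1)$ of $\sum_k\phi_k^2$. Let $s^2$ be the conditional variance of $\bphi^\top(\widehat{\bm Y}-\bZ\bet^*)$ given the unordered sample $\{\bW_1,\ldots,\bW_m\}$, and let $s_\xi^2=\sum_k\phi_k^2\Var(\xi_k)$.

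\begin{theorem}\label{T3}
Suppose that Conditions \ref{c1}--\ref{c4} hold.
\begin{itemize}
\item[(i)] For every connected graph and every $\bc\ne\bm0$,
\[
\sup_{t\in\R}\big|\P\{\bc^\top(\hth-\bth^*)\le ts\}-\Phi(t)\big|\le\frac{C}{\varpi\sigma}\{\ell(\bc)+\kappa m^{-\alpha}\}.
\]
\item[(ii)] If the covariate model is fixed, $\ell(\bc)\to0$ and $\bc$ is localized, then $\bc^\top(\hth-\bth^*)/s_\xi\to N(0,1)$ in distribution.
\end{itemize}
\end{theorem}

By \eqref{ell}, part (i) gives asymptotic normality of $\widehat\theta_i-\widehat\theta_j$ whenever $R_{ij}\to0$ and $\kappa,\varpi,\sigma$ are fixed. The other merits need not be estimable. On the complete graph, $s_\xi^2$ is the variance in Theorem 3 of Song et al., so dropping smoothness costs no precision.

For confidence intervals, put $\widehat{\bm d}=\bm U\hth$ and
\[
\widehat s^{\,2}=\sum_k\phi_k^2(\widehat Y_k-\bZ_k^\top\het)^2,\qquad
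\widehat s_\xi^{\,2}=\sum_k\phi_k^2(\widehat Y_k-\bZ_k^\top\het-\widehat d_k)^2 .
\]

\begin{corollary}\label{C1}
Suppose that Conditions \ref{c1}--\ref{c4} hold, the covariate model is fixed and $\ell(\bc)\to0$. For $z>0$, the interval $\bc^\top\hth\pm z\widehat s$ has length $O_p\{R(\bc)^{1/2}\}$ and asymptotic coverage at least $2\Phi(z)-1$. If, in addition, $\bc$ is localized and $\sum_k\phi_k^2R_{i_kj_k}=o\{R(\bc)\}$, then the coverage of $\bc^\top\hth\pm z\widehat s_\xi$ converges to $2\Phi(z)-1$.
\end{corollary}

The variance $s_\xi^2$ can be reduced, because the outcome depends on the covariates only through the index $S_k=X_k+\bZ_k^\top\bet^*$. Let $\omega_k=\phi_k^2/R(\bc)$ and $\bar\phi=m^{-1}\sum_k\phi_k$. We adjust the estimator in three steps.
\begin{enumerate}
\item Round $\het$ to a nearest point $\bar\bet$ of $m^{-1/2}\mathbb Z^p$, and put $\bar S_k=X_k+\bZ_k^\top\bar\bet$.
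\item Cut $\R$ into bins of length $m^{-1/2}$. Let $\bar w_k$ be the average of $\widehat w_l$ over those $l$ for which $\bar S_l$ lies in the same bin as $\bar S_k$.
\item Sort the comparisons by $\bar S_k$ and split them into $\lceil\ell(\bc)^{-1/2}\rceil$ consecutive blocks whose sizes differ by at most one. Let $J(k)$ be the block containing $k$. For each block $J$, put $\widehat H_J=(m/|J|)\sum_{k\in J}\omega_ka_k$.
\end{enumerate}
The adjusted estimator of $\bc^\top\bth^*$ is
\begin{equation}\label{adj}
\widetilde\theta(\bc)=\sum_k\phi_k(\bar w_ka_k-B)-\sum_k(\phi_k-\bar\phi)\,\bar w_k\widehat H_{J(k)} .
\end{equation}
Let $f_S$ be the density of $S_k$. Put $H_k(x)=\P(\varepsilon_k-d_k<x)$, $H=\sum_k\omega_kH_k$ and $d_\omega=\sum_k\omega_kd_k$, and define
\[
\tau^2=\int_{-b}^b\frac{H(x)\{1-H(x)\}}{f_S(x)}dx-\sum_k\omega_k(d_k-d_\omega)^2,\qquad
\tau_{\max}^2=\frac14\int_{-b}^b\frac{dx}{f_S(x)} .
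\]

\begin{theorem}\label{T4}
Under the assumptions of Theorem \ref{T3}(ii),
\[
\frac{\widetilde\theta(\bc)-\bc^\top\bth^*}{\tau R(\bc)^{1/2}}\to N(0,1)\quad\text{in distribution},
\]
and $\sigma^2\le\tau^2\le\min\{s_\xi^2/R(\bc),\ \tau_{\max}^2\}$.
\end{theorem}

The last theorem shows that the rates for the merits and the constant $\tau_{\max}$ cannot be improved.

\begin{theorem}\label{T5}
Fix a covariate law satisfying Condition \ref{c1} and the density requirement of Condition \ref{c2}. Let $T$ and $\bm T$ be arbitrary estimators, which may depend on this law and on $\bet^*$.
\begin{itemize}
\item[(i)] Let $\bet^*=\bm0$, and let all noises have the known density $(2/B)\cos^2(\pi x/B)$ on $|x|\le B/2$. For every connected graph and $\bc\neq\bm0$, there are merits satisfying Condition \ref{c2} for which
\[
\P\{|T-\bc^\top\bth^*|\ge BR(\bc)^{1/2}/16\}\ge1/4 .
\]
\item[(ii)] Let $\bet^*=\bm0$. There is a universal $\gamma>0$ such that, for every connected graph, some merits and noise distributions satisfying Conditions \ref{c2} and \ref{c3} give
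\[
\P\{\|\bm T-\bth^*\|_\infty\ge\gamma B\min(1,\Gamma)\}\ge1/4 .
\]
\item[(iii)] Suppose that the covariate model is fixed, $\sigma<b$ and $\ell(\bc)\to0$. For every $z>0$,
\[
\liminf_{m\to\infty}\ \sup\ \P\{|T-\bc^\top\bth^*|>z\tau_{\max}R(\bc)^{1/2}\}\ge2\Phi(-z),
\]
where the supremum is over merits and noise distributions satisfying Conditions \ref{c2}--\ref{c4}.
\end{itemize}
\end{theorem}

Theorem \ref{T4} holds along every sequence of merits and noise distributions. Hence $\widetilde\theta(\bc)$ attains the bound in (iii) for localized contrasts, without knowing $\bet^*$ or the covariate law. Theorems \ref{T1} and \ref{T5} also show that, for a fixed covariate law and uniformly over the model, $\theta_i^*-\theta_j^*$ is consistently estimable if and only if $R_{ij}\to0$. Likewise, $\bth^*$ is consistently estimable in the $\ell_\infty$-norm if and only if $\Gamma\to0$.

\section{Examples}

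Throughout this section the covariate model is fixed.

\subsection{Comparison graphs}

On the complete graph with $K$ comparisons per pair, put $c_0=-\sum_{i\ge1}c_i$. Then $\phi_k=(c_{i_k}-c_{j_k})/\{K(n+1)\}$, and $\ell(\bc)=O(n^{-1/2})$ for every $\bc$. Theorem \ref{T3}(i) therefore covers all contrasts. The fixed summable contrasts of Song et al.\ have $\|\bphi\|_1=O(1)$ and are localized.

Suppose next that pairs are compared independently, with arbitrary probabilities that are at least $q$, where $nq/\log n\to\infty$. With high probability $\lambda_2$ is at least of order $nq$ (see Yang and Ma, 2026, Example 3.3). The uniform error is then $O_p[\{\log n/(nq)\}^{1/2}]$, and every contrast is asymptotically normal. This covers the homogeneous and heterogeneous Erd\H{o}s--R\'enyi designs raised by Song et al.

No spectral gap is needed. On a three-dimensional cubic grid with $K$ comparisons per edge, $R_{ij}=O(1/K)$, while $\lambda_2$ has order $Kn^{-2/3}$. Every contrast is asymptotically normal as soon as $K\to\infty$, and $K\gg\log n$ gives uniform consistency. Finally, if the graph consists of $K$ disjoint paths of length $L$ from $i$ to $j$, then $R_{ij}=L/K$. When $K/L\to\infty$, the difference is estimated consistently and is asymptotically normal, although every other item is compared only twice.

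\subsection{Variance reduction}

Let $X_k$ be uniform on $(-2,2)$, let $Z_k$ be an independent random sign, and let $\eta^*=1$. Take equal merits and noise uniform on $(-h,h)$, where $0<h\le1$. Then $B=2$, $b=1$ and $f_S=1/4$ on $(-1,1)$. Direct calculation gives
\[
s_\xi^2/R(\bc)=4\E|\varepsilon_k-Z_k|-1=3,\qquad\tau^2=4h/3,\qquad\tau_{\max}^2=2 .
\]
The kernel-based estimator is therefore not asymptotically minimax, and the adjustment divides its variance by $9/(4h)$.

\section{Summary}

Balancing half-spaces makes the special regressor method valid on every connected comparison graph, with no smoothness of the covariate density. Each merit difference that can be estimated consistently also admits a confidence interval of the optimal order. For localized contrasts we have found the exact minimax constant.

Some questions remain. Parts (ii) and (iii) of Theorem \ref{T5} use noise distributions that vary between comparisons. If the noise distribution is known to be common, a smaller variance may be attainable. In that submodel, our necessary condition for uniform consistency is only $\max_{i,j}R_{ij}\to0$, which by \eqref{Gamma} is within a factor $\log(n+1)$ of being sufficient. We have not determined the optimal constant for contrasts that are not localized. Our proofs also use the support condition, identically distributed covariates, and independence of the noise from all covariates. They do not cover noise whose distribution depends on $\bZ_k$.

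\appendix
\section*{Supplementary Material}

The estimators in \eqref{est} are equivariant under invertible linear maps of the $\bZ_k$, so we take $\bm\Sigma=\bm I_p$ when analyzing them. Write
\[
R=R(\bc),\quad\ell=\ell(\bc),\quad\Delta=\Delta(\widehat\bw),\quad M=\mathcal L(\widehat\bw)^{1/2}+B,\quad y_k=\widehat Y_k-d_k-\bZ_k^\top\bet^* .
\]
By \eqref{range} and \eqref{crit},
\begin{equation}\label{M}
|y_k|\le M,\qquad\Delta\le Mm^{-1/2-\alpha}.
\end{equation}

\section{The weights}

\begin{lemma}\label{L1}
Under Conditions \ref{c1} and \ref{c2}, $\E M^2\le C/\varpi^2$. If the covariate model is fixed, then $|\widehat\bw-\bw^*|_m=o_p(1)$.
\end{lemma}

\begin{proof}
We construct a competitor $\bw^\circ$ by rescaling $\bw^*$ on small cells. In Steps 1--3 we condition on $\bZ$ and assume that $m$ exceeds a constant depending on $p$.

\emph{Step 1: cells.} Let $\rho=m^{-1/(2p+3)}$. The set $\mathcal A$ is the unit ball of a normed space of dimension at most $p+1$. The functionals $\bm u\mapsto u_k$ have norm at most one. They all equal one at $(1,\ldots,1)$, so they lie in an affine space of dimension at most $p$. By the volume bound for nets, $[m]$ splits into at most $(5/\rho)^p$ groups such that $|u_k-u_l|\le2\rho$ for all $\bm u\in\mathcal A$ and all $k,l$ in one group.

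Split $(-B,B)$ into $\lceil1/\rho\rceil$ equal intervals. A cell $Q$ is the product of a group and an interval, so there are $N\le C\rho^{-(p+1)}$ cells. Let $\nu$ be counting measure times Lebesgue measure on $[m]\times(-B,B)$.

For $\bm u,\bm v\in\mathcal A$, let $\psi(k,x)=v_k\I(x>3Bu_k)$. Let $\psi_Q$ be its $\nu$-average on $Q$, and let $\widetilde\psi=\psi-\psi_Q$ on $Q$. Within a group, the thresholds $3Bu_k$ lie in an interval of length $6B\rho$. The intervals meeting it have total length at most $10B\rho$. On all other cells, $\psi$ varies by at most $2\rho$. Hence
\begin{equation}\label{resid}
\nu(\widetilde\psi^2)\le48B\rho m .
\end{equation}

\emph{Step 2: concentration.} For a function $h$ on $[m]\times(-B,B)$ with $|h|\le2$, put
\[
G(h)=\sum_kw_k^*h(k,X_k)-\nu(h).
\]
This is a sum of independent centered variables bounded by $4/\varpi$, and its variance is at most $\nu(h^2)/\varpi$. Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
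\begin{equation}\label{bern}
|G(h)|\le C\big\{\sqrt{\Lambda\nu(h^2)/\varpi}+\Lambda/\varpi\big\}.
\end{equation}
Let $\mathcal N\subset\mathcal A$ be a $(1/m)$-net in the $\ell_\infty$-norm, with at most $(3m)^{p+1}$ points. Consider the functions $\I_Q$, $\widetilde\psi$, $\widetilde\psi\I_Q$ and $\chi_{\bm u}(k,x)=\I(|x-3Bu_k|\le3B/m)$, for all cells $Q$ and all $\bm u,\bm v\in\mathcal N$. Their number is polynomial in $m$. With $\Lambda=C\log m$, the bound \eqref{bern} holds for all of them with probability at least $1-m^{-2}$. We work on this event.

\emph{Step 3: the competitor.} Call $Q$ heavy if $\nu(Q)\ge\Lambda^2/\varpi$, and light otherwise. On heavy cells define $r_Q$ by $1+r_Q=\nu(Q)/\{\nu(Q)+G(\I_Q)\}$. By \eqref{bern},
\[
|r_Q|\le C\sqrt{\Lambda/\{\varpi\nu(Q)\}}\le C\Lambda^{-1/2}\le1,\qquad|r_QG(\widetilde\psi\I_Q)|\le C\Lambda/\varpi .
\]
On light cells put $r_Q=0$; there $|G(\I_Q)|\le C\Lambda^{3/2}/\varpi$. Let $w_k^\circ=(1+r_Q)w_k^*$ when $(k,X_k)\in Q$, and $w_k^\circ=0$ when $|X_k|\ge B$. Each heavy cell now has total weight exactly $\nu(Q)$. Since $\nu(\widetilde\psi\I_Q)=0$,
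\[
\sum_kw_k^\circ\psi(k,X_k)-\nu(\psi)=G(\widetilde\psi)+\sum_{Q\text{ heavy}}r_QG(\widetilde\psi\I_Q)+\sum_{Q\text{ light}}\psi_QG(\I_Q).
\]
By \eqref{resid} and $B\le1/(2\varpi)$, the absolute value is at most $C\varpi^{-1}(\sqrt{\Lambda\rho m}+N\Lambda^{3/2})$ for $\bm u,\bm v\in\mathcal N$.

Replacing a general $\bm v$ by a nearest net point changes the left side by at most $3/\varpi$. Replacing $\bm u$ by a nearest net point $\bm u'$ changes $\psi$ by at most $\chi_{\bm u'}$. As $\nu(\chi_{\bm u'})\le6B$, this changes the left side by at most $C\Lambda/\varpi$. Our choice of $\rho$ gives $\sqrt{\rho m}=\rho^{-(p+1)}$. Therefore
\begin{equation}\label{comp}
\Delta(\bw^\circ)\le\frac C\varpi(\log m)^{3/2}m^{-1/2-1/(4p+6)},\qquad0\le w_k^\circ\le\{1+C(\log m)^{-1/2}\}w_k^* .
\end{equation}
Because $\alpha<1/(4p+6)$, we obtain $\mathcal L(\widehat\bw)\le\mathcal L(\bw^\circ)\le C/\varpi^2$. Outside the event of Step 2, and for bounded $m$, use $\mathcal L(\widehat\bw)\le\mathcal L(\bm0)\le4B^2m^2$. This proves $\E M^2\le C/\varpi^2$.

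\emph{Step 4: the limit.} Let the covariate model be fixed. We claim that, for every bounded measurable $h$,
\begin{equation}\label{weak}
\frac1m\sum_k\widehat w_kh(\bW_k)\to\E\{w_1^*h(\bW_1)\}\quad\text{in probability}.
\end{equation}
For $h(x,\bm z)=\I(x-\bm z^\top\bm\beta>t)$ with $\|\bm\beta\|_2\le B/(2\kappa)$ and $|t|\le3B/2$, this follows from $\Delta=o_p(1)$ and the law of large numbers.

These indicators span a dense subspace of $L^1(P_B)$, where $P_B$ is the law of $\bW_1$ restricted to $|x|<B$. Indeed, suppose that a bounded function $h_0$ annihilates them. The compactly supported signed measure $h_0P_B$ then has zero image under each of the maps $(x,\bm z)\mapsto x-\bm z^\top\bm\beta$. Its Fourier transform is analytic and vanishes on an open set, so the measure is zero. Since $\|\widehat\bw\|_\infty=O_p(1)$, approximation proves \eqref{weak}.

Let $w_{\max}=\operatorname{ess\,sup}w_1^*$. Taking $h$ to be the indicator of $\{w^*>w_{\max}-\epsilon\}$, for arbitrary $\epsilon>0$, gives $\|\widehat\bw\|_\infty\ge w_{\max}-o_p(1)$. By \eqref{comp}, $\mathcal L(\widehat\bw)\le w_{\max}^2+\E w_1^{*2}+o_p(1)$. Hence $|\widehat\bw|_m^2\le\E w_1^{*2}+o_p(1)$. Taking $h=w^*$ gives $m^{-1}\sum_k\widehat w_kw_k^*\to\E w_1^{*2}$. Expanding $|\widehat\bw-\bw^*|_m^2$ completes the proof.
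\end{proof}

\section{Conditioning on the unordered sample}

Let $\F$ be generated by the unordered sample of covariates, which almost surely has no ties. A subscript $\F$ denotes conditioning on it. Given $\F$, the sample points are assigned to the comparisons by a uniform random permutation, independent of the noises.

Call $A_1,\ldots,A_m$ \emph{admissible} if $A_k=A_k(\bW_k,\varepsilon_k)$ for $\F$-measurable functions $A_k(\cdot,\cdot)$. Then
\[
\E_\F A_k=\frac1m\sum_{l=1}^m\E_\varepsilon A_k(\bW_l,\varepsilon_k),
\]
where $\E_\varepsilon$ integrates only the noise. The minimizer of \eqref{crit} is unique, so permuting the sample permutes the weights. Thus $M$ and $\Delta$ are $\F$-measurable, and the $y_k$ are admissible.

We use Theorem 1.1 of Chen and Fang (2015). Let $(D_{kl})$ be an $m\times m$ array of independent variables whose matrix of means has zero row and column sums. Let $\pi$ be an independent uniform permutation. Then $\sum_kD_{k\pi(k)}$ has variance
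\begin{equation}\label{CF}
\varsigma^2=\frac1m\sum_{k,l}\Var D_{kl}+\frac1{m-1}\sum_{k,l}(\E D_{kl})^2 .
\end{equation}
After division by $\varsigma$, its Kolmogorov distance from $N(0,1)$ is at most $451\sum_{k,l}\E|D_{kl}|^3/(m\varsigma^3)$.

\begin{lemma}\label{L2}
Let the $A_k$ be admissible and bounded in absolute value by an $\F$-measurable $K$. For any nonrandom $\bphi\in\R^m$, put $T=\sum_k\phi_k(A_k-\E_\F A_k)$ and $\varsigma^2=\E_\F T^2$.
\begin{itemize}
\item[(a)] $\sum_k\phi_k^2\,\E_\F\Var(A_k|\F,\bW_k)\le\varsigma^2\le\frac m{m-1}\sum_k\phi_k^2\Var_\F A_k$.
\item[(b)] $\E_\F e^{tT}\le\exp(Ct^2K^2\|\bphi\|_2^2)$ for all $t\in\R$.
\item[(c)] $\sup_t|\P_\F(T\le t\varsigma)-\Phi(t)|\le CK\|\bphi\|_\infty/\varsigma$.
\item[(d)] Let the $A_k^*$ be uniformly bounded nonrandom functions of $(\bW_k,\varepsilon_k)$, with $\max_k\E_\F(A_k-A_k^*)^2=o_p(1)$. Then
\[
T=\sum_k\phi_k(A_k^*-\E_\F A_k^*)+o_p(\|\bphi\|_2).
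\]
If $\|\bphi\|_1=o(\sqrt m\|\bphi\|_2)$, then $\E_\F A_k^*$ may be replaced by $\E A_k^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\F$, fix an enumeration $\bW_{(l)}$ of the sample. Consider the array $\phi_kA_k(\bW_{(l)},\varepsilon_{kl})$, where the $\varepsilon_{kl}$ are independent copies of $\varepsilon_k$. A permutation uses one entry from each row, so the copies do not change the law of the sum. Center the matrix of means by rows and then by columns, and call the resulting array $(D_{kl})$. Column centering cannot increase the sum of squares, so \eqref{CF} gives (a). Also $|D_{kl}|\le4K\|\bphi\|_\infty$ and $m^{-1}\sum_{k,l}\E_\F D_{kl}^2\le\varsigma^2$, which gives (c).

For (b), first condition on $\pi$ and apply Hoeffding's lemma to the noises. It remains to treat $\E(T|\F,\pi)$. Relabel so that $|\phi_1|\ge\cdots\ge|\phi_m|$, and reveal $\pi(1),\pi(2),\ldots$ in turn. The completions of two possible values of $\pi(k)$ can be coupled by one transposition with a later index. The $k$th martingale difference is therefore at most $4K|\phi_k|$ in absolute value, and Hoeffding's lemma applies again.

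For (d), apply (a) to $A_k-A_k^*$. Moreover, $\E_\F A_k^*$ is an average of $m$ independent bounded variables with mean $\E A_k^*$. Hence $\E|\sum_k\phi_k(\E_\F A_k^*-\E A_k^*)|=O(\|\bphi\|_1/\sqrt m)$.
\end{proof}

\begin{lemma}\label{L3}
Suppose that Conditions \ref{c1}--\ref{c3} hold. For every $\F$-measurable affine function $v$ and every $k$,
\[
|\E_\F\{v(\bZ_k)y_k\}|\le2\Delta\max_l|v(\bZ_l)| .
\]
If Condition \ref{c4} also holds, then
\[
\E_\F\Var(y_k|\F,\bW_k)\ge(\sigma-2\Delta)_+^2,\qquad\E\{\Var(Y_k|\bW_k)\,|\,\bZ_k\}\ge\sigma^2 .
\]
\end{lemma}

\begin{proof}
Fix the value of $\varepsilon_k$, and put $u_l=\varepsilon_k-d_k-\bZ_l^\top\bet^*$. By \eqref{range}, $|u_l|\le B$ for all $l$. Applying \eqref{Delta} to the thresholds $u_l$ and $0$ gives
\[
\left|\frac1m\sum_lv(\bZ_l)\big[\widehat w_l\{\I(X_l>u_l)-\I(X_l>0)\}+u_l\big]\right|\le2\Delta\max_l|v(\bZ_l)| .
\]
Integrating over $\varepsilon_k$, which has mean zero, proves the first claim.

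Let $\zeta,\zeta'$ be independent copies of $\varepsilon_k-d_k$, and put
\[
h(x)=H_k(x)\{1-H_k(x)\}=\tfrac12\E|\I(x>\zeta)-\I(x>\zeta')| .
\]
By Jensen's inequality, $\int h=\frac12\E|\zeta-\zeta'|\ge\sigma/2$. For fixed $\zeta,\zeta'$, the difference of indicators has constant sign. Thus \eqref{Delta} gives $m^{-1}\sum_l\widehat w_lh(S_l)\ge\sigma/2-\Delta$. Since $h\ge4h^2$,
\[
\E_\F\Var(y_k|\F,\bW_k)=\frac1m\sum_l\widehat w_l^2h(S_l)\ge4\Big\{\frac1m\sum_l\widehat w_lh(S_l)\Big\}^2\ge(\sigma-2\Delta)_+^2 .
\]
In the same way, $\E\{w_k^{*2}h(S_k)|\bZ_k\}\ge4(\int h)^2\ge\sigma^2$.
\end{proof}

\section{Proofs of Theorems \ref{T1}--\ref{T3} and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\bm q=\widetilde\bZ^\top(\bm d+\bm y)$. The entries of $\widetilde\bZ$ are bounded by $2\kappa$ and have mean zero given $\F$. Lemmas \ref{L1}, \ref{L2}(a) and \ref{L3} give
\begin{equation}\label{q}
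\|\E_\F\bm q\|_2\le C\kappa Mm^{1/2-\alpha},\qquad\E\|\bm q\|_2^2\le C\kappa^2m/\varpi^2 .
\end{equation}
Let $\mathcal E$ be the event that $\|\bZ^\top\bZ/m-\bm I_p\|_2\le1/4$ and $\|m^{-1}\sum_k\bZ_k\|_2\le1/2$. Chebyshev's inequality and $\E\|\bZ_k\|_2^4\le p\kappa^2$ give $\P(\mathcal E^c)\le C\kappa^2/m$.

Since $\bet^*$ is feasible in \eqref{est}, first-order optimality gives $\|\widetilde\bZ(\het-\bet^*)\|_2^2\le(\het-\bet^*)^\top\bm q$. On $\mathcal E$ we have $\widetilde\bZ^\top\widetilde\bZ\succeq m\bm I_p/2$, so
\begin{equation}\label{eta}
\|\het-\bet^*\|_2\le2\|\bm q\|_2/m\quad\text{on }\mathcal E .
\end{equation}
On $\mathcal E^c$ we use $\|\bZ(\het-\bet^*)\|_\infty\le3B$. Together these bounds give $\E\|\bZ(\het-\bet^*)\|_2^2\le C\kappa^2/\varpi^2$, which is the third claim.

Put $T(\bc)=\bphi^\top(\bm y-\E_\F\bm y)$. Then
\begin{equation}\label{dec}
\bc^\top(\hth-\bth^*)=T(\bc)+\bphi^\top\E_\F\bm y-\bphi^\top\bZ(\het-\bet^*).
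\end{equation}
By Lemma \ref{L3} and \eqref{M}, simultaneously for all $\bc$,
\begin{equation}\label{bias}
|\bphi^\top\E_\F\bm y|\le2\Delta\sqrt{mR}\le2Mm^{-\alpha}\sqrt R .
\end{equation}
The last term of \eqref{dec} is at most $\sqrt R\,\|\bZ(\het-\bet^*)\|_2$ in absolute value. Lemma \ref{L2}(a) now gives the second claim.

For the first claim, we use the following form of Talagrand's majorizing measure theorem (Vershynin, 2018, Section 8.6). If $(g_i)$ is a centered Gaussian process and $(T_i)$ is a centered process with $\E e^{t(T_i-T_j)}\le\exp\{t^2K^2\E(g_i-g_j)^2\}$ for all $t,i,j$, then $\E\max_iT_i\le CK\,\E\max_ig_i$.

With $g_0=0$, the free field has $\E(g_i-g_j)^2=R_{ij}$. By Lemma \ref{L2}(b), the theorem applies to $\pm T(\bm e_i)$, $0\le i\le n$, and yields $\E_\F\max_i|T(\bm e_i)|\le CM\Gamma$. The other two terms in \eqref{dec} are handled by $\max_iR_{i0}\le\pi\Gamma^2/2$.
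\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By \eqref{q} and \eqref{eta}, $\het-\bet^*=O_p(m^{-1/2})$. With probability tending to one, the constraint in \eqref{est} is therefore inactive and $\het-\bet^*=(\widetilde\bZ^\top\widetilde\bZ)^{-1}\bm q$.

Apply Lemma \ref{L2}(d) coordinatewise, with $\phi_k=1$, $A_k=\widetilde\bZ_k(d_k+y_k)$ and $A_k^*=\bZ_k(Y_k-\bZ_k^\top\bet^*)$. Its hypothesis follows from Lemma \ref{L1}, because $|y_k-\xi_k|\le|\widehat w_k-w_k^*|$ and the sample mean of the $\bZ_k$ tends to zero. We have $\sum_k\E_\F A_k^*=\sum_l\bZ_l\{\mu(\bW_l)-\bZ_l^\top\bet^*\}$, and $\E_\F\bm q=o_p(\sqrt m)$ by \eqref{q}. Hence
\[
\bm q=\sum_k\bZ_k\{Y_k-\mu(\bW_k)\}+o_p(\sqrt m).
\]
The summands are independent and bounded. They are centered because $\E\{Y_k-\mu(\bW_k)|\bZ_k\}$ is constant. Lemma \ref{L3} gives $\bm\Omega\succeq\sigma^2\bm I_p$, and Lindeberg's theorem completes the proof.
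\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Let $\epsilon=(\ell+\kappa m^{-\alpha})/(\varpi\sigma)$, and note that $\varpi\sigma\le1$. Markov's inequality and \eqref{M} give $\P(\Delta>\sigma/4)\le C\epsilon$. On $\{\Delta\le\sigma/4\}$, Lemmas \ref{L2}(a) and \ref{L3} give $s\ge\sigma\sqrt R/2$. On this event, Lemma \ref{L2}(c) and \eqref{bias} bound the conditional Kolmogorov distance between $\bphi^\top\bm y/s$ and $N(0,1)$ by $CM(\ell+m^{-\alpha})/\sigma$. The expectation of this bound is at most $C\epsilon$.

Since $\E\|\bZ^\top\bphi\|_2^2=pR$, the bounds \eqref{q} and \eqref{eta} imply
\begin{equation}\label{last}
\E\{|\bphi^\top\bZ(\het-\bet^*)|\I_{\mathcal E}\}\le C\kappa\varpi^{-1}\sqrt{R/m}.
\end{equation}
Also $\P(\mathcal E^c)\le\min(1,C\kappa^2/m)\le C\epsilon$. Hence the last term of \eqref{dec} exceeds $m^{-1/4}\sigma\sqrt R$ in absolute value with probability at most $C\epsilon$. Otherwise it shifts the standardized statistic by at most $2m^{-1/4}\le C\epsilon$. This proves (i).

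(ii) By \eqref{bias} and \eqref{last}, $\bc^\top(\hth-\bth^*)=T(\bc)+o_p(\sqrt R)$. Lemma \ref{L2}(d), with $A_k^*=\xi_k$, gives $T(\bc)=\sum_k\phi_k\xi_k+o_p(\sqrt R)$. The $\xi_k$ are independent, centered and bounded, and $s_\xi^2\ge\sigma^2R$. Since $\ell\to0$, Lindeberg's theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\widehat s\le2M\sqrt R$ and $\|\bZ(\het-\bet^*)\|_\infty=o_p(1)$. Apply Lemma \ref{L2}(a) with coefficients $\phi_k^2$, whose squares sum to at most $\ell^2R^2$, and then with coefficients $\phi_k$. This gives
\[
\widehat s^{\,2}=\sum_k\phi_k^2\E_\F(d_k+y_k)^2+o_p(R)\ge(1-1/m)s^2+o_p(R).
\]
The first claim follows from Theorem \ref{T3}(i) and the lower bound on $s$ in its proof.

For the second claim, Theorem \ref{T1} gives $\sum_k\phi_k^2(\widehat d_k-d_k)^2=o_p(R)$. Also $\E_\F\sum_k\phi_k^2(y_k-\xi_k)^2\le R|\widehat\bw-\bw^*|_m^2=o_p(R)$. Therefore $\widehat s_\xi^{\,2}=\sum_k\phi_k^2\xi_k^2+o_p(R)=s_\xi^2+o_p(R)$, and Theorem \ref{T3}(ii) applies.
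\end{proof}

\section{Proof of Theorem \ref{T4}}

Let $r(x)=\E(w_1^*|S_1=x)$, chosen with values in $[0,1/\varpi]$. For bounded $h$ supported in $[-b,b]$, we have $\E\{w_1^*h(S_1)\}=\int h$. Thus $r=1/f_S$ almost everywhere on $[-b,b]$. Put $A_k^*=r(S_k)\{a_k-H(S_k)\}$. We show that
\begin{equation}\label{exp}
\widetilde\theta(\bc)-\bc^\top\bth^*=\sum_k\phi_k(A_k^*-\E A_k^*)+o_p(\sqrt R).
\end{equation}
With probability arbitrarily close to one, $\bar\bet$ is one of a bounded number of nonrandom lattice points within $O(m^{-1/2})$ of $\bet^*$. The leading term of \eqref{exp} does not involve $\bar\bet$. It therefore suffices to prove \eqref{exp} for each nonrandom sequence $\bar\bet=\bet^*+O(m^{-1/2})$. For such a sequence, $\bar w_k$ and the block label of $k$ are admissible.

\emph{Step 1: bias.} Let $|u|\le b$. If $\I(S_l>u)$ is constant within a bin, that bin contributes equally to $\sum_l\bar w_l\I(S_l>u)$ and $\sum_l\widehat w_l\I(S_l>u)$. Members of the other bins satisfy $|S_l-u|=O(m^{-1/2})$. By \eqref{Delta}, their total weight is at most $2m\Delta+O(\sqrt m)$. Using \eqref{Delta} once more, we obtain, uniformly in $u$,
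\[
\frac1m\sum_l\bar w_l\I(S_l>u)=B-u+\frac1m\sum_l\bZ_l^\top\bet^*+O_p(m^{-1/2})=B-u+O_p(m^{-1/2}).
\]
Take $u=\varepsilon_k-d_k$ and integrate over the noise. Because $\bc$ is localized,
\begin{equation}\label{bias2}
\sum_k\phi_k\{\E_\F(\bar w_ka_k)-B\}=\bc^\top\bth^*+o_p(\sqrt R).
\end{equation}

\emph{Step 2: the averaged weights.} Let $f_m$ be the density of $\bar S_1$, and let $q_m$ be the density of the measure $\E\{w_1^*\I(\bar S_1\in\cdot\,)\}$. Translation is continuous in $L^1$. Conditioning on $\bZ_1$ therefore shows that $f_m\to f_S$ and $q_m\to rf_S$ in $L^1(\R)$. The same limits hold for their bin averages $\bar f_m$ and $\bar q_m$.

The ratio $r_m=\bar q_m/\bar f_m$, with $0/0=0$, is at most $1/\varpi$, and
\[
\int|r_m-r|f_S\le\varpi^{-1}\int|f_S-\bar f_m|+\int|\bar q_m-rf_S|\to0 .
\]
Since $f_m\to f_S$ in $L^1$, it follows that $\E|r_m(\bar S_1)-r(\bar S_1)|\to0$. Approximating $r$ by bounded continuous functions also gives $\E|r(\bar S_1)-r(S_1)|\to0$.

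Given the bin labels, the $w_l^*$ are independent and bounded, with means $r_m(\bar S_l)$. They vanish outside $O(\sqrt m)$ bins. Their bin averages are thus within $O_p(m^{-1/4})$ of $(r_m(\bar S_l))_l$ in the norm $|\cdot|_m$. Bin averaging is a contraction in this norm, so Lemma \ref{L1} yields
\begin{equation}\label{wbar}
\frac1m\sum_l\{\bar w_l-r(S_l)\}^2=o_p(1).
\end{equation}

\emph{Step 3: the adjustment.} Put
\[
\bar H_J=\E_\F\widehat H_J=\frac1{|J|}\sum_{l\in J}H(S_l),\qquad N_J=\sum_{k\in J}(\phi_k-\bar\phi)\bar w_k .
\]
Then $N_J$ is $\sum_k\phi_k\bar w_k\I(k\in J)$ minus its conditional mean. Since $\sum_k\omega_k^2\le\ell^2$, Lemma \ref{L2}(a) gives
\[
\Var_\F\widehat H_J\le2\ell^2m/|J|,\qquad\E_\F N_J^2\le2RM^2|J|/m .
\]
Hence $\E_\F\sum_J|(\widehat H_J-\bar H_J)N_J|\le2\lceil\ell^{-1/2}\rceil M\ell\sqrt R=o_p(\sqrt R)$. We may therefore replace $\widehat H_J$ by $\bar H_J$ in \eqref{adj}. With $A_k=\bar w_k(a_k-\bar H_{J(k)})$, equation \eqref{bias2} then gives
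\[
\widetilde\theta(\bc)-\bc^\top\bth^*=\sum_k\phi_k(A_k-\E_\F A_k)+o_p(\sqrt R).
\]

The function $H$ is monotone with values in $[0,1]$. The values $H(\bar S_l)$ therefore differ from their block averages by at most $\max_J|J|/m=o(1)$ on average. Moreover, $|\bar S_1-S_1|\le\delta_m$ for some nonrandom $\delta_m\to0$, so
\[
\E|H(\bar S_1)-H(S_1)|\le\sup_u\P(|S_1-u|\le\delta_m)\to0 .
\]
It follows that $m^{-1}\sum_l\{\bar H_{J(l)}-H(S_l)\}^2=o_p(1)$. Together with \eqref{wbar}, this verifies the hypothesis of Lemma \ref{L2}(d), and \eqref{exp} follows.

\emph{Step 4: the variance.} Since $\int_{-b}^bH_k=b+d_k$, we have $\E A_k^*=\int_{-b}^b(H_k-H)=d_k-d_\omega$. Also
\[
\sum_k\omega_k\E A_k^{*2}=\E\big[r(S_1)^2H(S_1)\{1-H(S_1)\}\big]=\int_{-b}^b\frac{H(1-H)}{f_S}.
\]
The leading term of \eqref{exp} thus has variance $\tau^2R$. As in Lemma \ref{L3}, $\Var A_k^*\ge4\{\int H_k(1-H_k)\}^2\ge\sigma^2$. Lindeberg's theorem gives the normal limit.

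The bound $\tau^2\le\tau_{\max}^2$ follows from $H(1-H)\le1/4$. Finally, choose $k$ at random with probabilities $\omega_k$. Given the covariate value, the outcome is then Bernoulli with parameter $H(S)$. Consequently
\begin{align*}
s_\xi^2/R+\sum_k\omega_k(d_k-d_\omega)^2
&=\sum_k\omega_k\E(Y_k-\bZ_k^\top\bet^*-d_\omega)^2\\
&\ge\E\big[w_1^{*2}H(S_1)\{1-H(S_1)\}\big]\ge\int_{-b}^b\frac{H(1-H)}{f_S},
\end{align*}
where the last step is Jensen's inequality given $S_1$. Hence $\tau^2\le s_\xi^2/R$. \qed

\section{Proof of Theorem \ref{T5}}

In (i) and (ii) we let the estimator observe $\zeta_k=\varepsilon_k-d_k$. These variables and the covariates determine the outcomes, and the covariates are independent of them.

(i) The square root of the noise density has a derivative with $L^2$-norm $\pi/B$. A shift by $d$ therefore moves it by at most $\pi|d|/B$ in $L^2$. Compare $\bth^*=\bm0$ with $\bth^*=B\bm V^{-1}\bc/(8\sqrt R)$. For the latter, $\sum_kd_k^2=B^2/64$, so Condition \ref{c2} holds. Squared Hellinger distance is subadditive over independent observations, so the total variation distance is at most $\pi/8<1/2$. The two values of $\bc^\top\bth^*$ differ by $B\sqrt R/8$. Under at least one of them, the error is at least half of this gap with probability at least $1/4$.

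(ii) Fix a smooth function $h:\R\to[1/8,7/8]$, with bounded first and second derivatives, such that $h(t)=1/2+t$ for $|t|\le1/4$. Let $\zeta_k=-B/2$ with probability $h(d_k/B)$, and $\zeta_k=B/2$ otherwise. If $\|\bth\|_\infty\le B/8$, then $\E\zeta_k=-d_k$, and Conditions \ref{c2} and \ref{c3} hold.

Take the prior $\bth=\epsilon\bm g$, where $\epsilon=B/\{400\max(1,\Gamma)\}$. It gives probability at most $0.02$ to $\|\bth\|_\infty>B/8$. The negative log posterior has Hessian at most $\lambda\bm V$ everywhere, where $\lambda=\epsilon^{-2}+C_0B^{-2}$ and $C_0$ is universal. Let $P_0=N(\bm0,(\lambda\bm V)^{-1})$. The posterior law of $\bth-\bm T$ then has a density $\psi$ with respect to $P_0$ that is log-convex, and hence convex.

The Gaussian correlation inequality (Royen, 2014) states that $P_0(D\cap D')\ge P_0(D)P_0(D')$ for closed symmetric convex sets $D,D'$. Apply it with $D'$ ranging over the sublevel sets of $\{\psi(\bm x)+\psi(-\bm x)\}/2$, and integrate over the level. This gives
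\[
\int_D\psi\,dP_0\le P_0(D)\int\psi\,dP_0=P_0(D),
\]
an inequality also due to Harg\'e (2004). Taking $D$ to be a cube shows that the Bayes probability of $\|\bm T-\bth\|_\infty>\Gamma/(10\sqrt\lambda)$ is at least $\P(\|\bm g\|_\infty>\Gamma/10)$.

The Gaussian Poincar\'e inequality gives $\Var\|\bm g\|_\infty\le\max_iR_{i0}\le\pi\Gamma^2/2$. By the Paley--Zygmund inequality, the last probability is at least $0.81/(1+\pi/2)>0.31$. Some $\bth$ with $\|\bth\|_\infty\le B/8$ therefore has error probability at least $0.29$. Since $\Gamma/(10\sqrt\lambda)\ge\gamma B\min(1,\Gamma)$ for a universal $\gamma>0$, the claim follows.

(iii) Let $h$ be continuously differentiable, with compact support in $(-b,b)$ and $\int h=1$. Let $H_0$ be a symmetric distribution function on $[-b,b]$ whose density is bounded away from zero and whose absolute first moment exceeds $\sigma$. For $t$ in a bounded interval, take
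\[
\bth^*=t\bm V^{-1}\bc/\sqrt R,\qquad d_k=t\phi_k/\sqrt R,\qquad H_k=H_0+d_kh .
\]
Here $\max_k|d_k|=|t|\ell\to0$. For large $m$, each $H_k$ is thus a distribution function on $[-b,b]$ with mean $-d_k$, and Conditions \ref{c2}--\ref{c4} hold. The target is $\bc^\top\bth^*=t\sqrt R$.

Relative to $t=0$, the likelihood ratio of the observed data is $\prod_k(1+d_k\Psi_k)$, where
\[
\Psi_k=\frac{h(S_k)\{a_k-H_0(S_k)\}}{H_0(S_k)\{1-H_0(S_k)\}},
\]
interpreted as zero off the support of $h$. Under $t=0$, the $\Psi_k$ are independent, identically distributed, centered and bounded, with variance $I=\int h^2f_S/\{H_0(1-H_0)\}$. A Taylor expansion and Lindeberg's theorem show that the log likelihood ratio is $tD_m-t^2I/2+o_p(1)$, with $D_m\to N(0,I)$ in distribution.

Under such an expansion, H\'ajek's local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk for estimating $t$ from below by the risk of an $N(0,1/I)$ error, for every symmetric bowl-shaped loss. The left side of (iii) is therefore at least $2\Phi(-z\tau_{\max}\sqrt I)$.

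Now let $H_0$ place almost all its mass near $\pm b$, which is compatible with $\sigma<b$. Then $I$ approaches $4\int h^2f_S$. Next let $h$ approach $1/(4\tau_{\max}^2f_S)$ in $L^2(f_S\,dx)$ on $(-b,b)$. The constraint $\int h=1$ can be maintained because $f_S\ge\varpi$ there. Thus $I$ can be made arbitrarily close to $\tau_{\max}^{-2}$, which proves (iii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.

Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. \emph{Bernoulli}, 21, 335--359.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Ding, J., Lee, J. R. and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics}, 175, 1409--1471.

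Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probability Theory and Related Fields}, 130, 415--440.

Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.

Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. \emph{Statistica Neerlandica}, 49, 153--163.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research}, 21(62), 1--54.

Lewbel, A. (1998). Semiparametric latent variable model estimation with endogenous or mismeasured regressors. \emph{Econometrica}, 66, 105--121.

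Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics}, 97, 145--177.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{Journal of Econometrics}, 136, 189--211.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7, 295--318.

Magnac, T. and Maurin, E. (2007). Identification and information in monotone binary models. \emph{Journal of Econometrics}, 139, 76--104.

Matou\v{s}ek, J. (1999). \emph{Geometric Discrepancy}. Springer.

Qu, L., Chen, L., Yan, T. and Chen, Y. (2026). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48, 139--145.

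Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics}, 27, 1041--1060.

Singh, R., Iliopoulos, G. and Davidov, O. (2025). Least squares for cardinal paired comparisons data. \emph{Journal of the Royal Statistical Society, Series B}.

Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110, 910--922.
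\endgroup

\end{document}
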